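# Constrained simulation and optimization by Metropolis chains: the schedules that work at every size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-site Metropolis chains with a nondecreasing inverse temperature $\beta_t$ and a nondecreasing constraint penalty $\lambda_t$, where $t$ counts sweeps. The energy and the constraints are sums of bounded finite-range terms on a box of $\mathbb Z^d$, $d\ge2$, or on a planar graph of bounded degree ($d=2$). We give a necessary and sufficient condition on the schedule for the error per site to vanish uniformly in the problem, its size and the initial law, for every bound on the local terms. The condition holds if $\lambda_t$ is slowly varying and $\beta_t\lambda_t^d=o(\log t)$. It fails if $\liminf\beta_t\lambda_t^d/\log t>0$, hence for the classical schedules $\beta_t\lambda_t\sim c\log t$, however small $c>0$ is. The best uniform rates are $(\log t)^{-1/(2d-1)}$ for simulation and $(\log t)^{-1/(2d)}$ for optimization.

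*Keywords:* Constrained simulation; constrained optimization; Metropolis algorithm; penalty schedule; metastability

## 1 Introduction and notations

Let $H$ be an energy and $J\ge0$ a penalty on a finite set $E$, and suppose that the feasible set $E_c=\{J=0\}$ is not empty. Write $\pi_c$ for the probability proportional to $1_{E_c}e^{-H}$, and $H_0$ for the minimum of $H$ on $E_c$. As in (Yao, 2000), there are two tasks:

1. Problem **[S]**: draw from $\pi_c$.
2. Problem **[M]**: find a feasible point of energy $H_0$.

The penalty method runs a Metropolis chain for $\beta(H+\lambda J)$ and lets $\lambda$ grow, with $\beta=1$ for [S] and $\beta\to\infty$ for [M].

Convergence under a logarithmic bound on $\beta\lambda$ was proved for the Gibbs sampler in (Geman and Geman, 1987; Geman, 1990), and for Metropolis chains in (Yao, 2000). See (Robini et al., 2002) for further results, and (Ohlmann et al., 2004) for an extension to [M] of the necessary and sufficient condition of (Hajek, 1988). These results concern one fixed problem. For example, with single-site moves on $n$ sites, the constant in Yao's logarithmic schedule is $O(1/n)$. In the motivating applications, image analysis (Geman et al., 1990) and graph coloring, $n$ is very large.

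Recent work on large systems bounds annealing times through functional inequalities along the path of distributions (Huang et al., 2025; He et al., 2026), or selects a fixed penalty for an ideal sampler (Alessandroni et al., 2026). We know of no earlier characterization of the penalty schedules that work independently of the size. This note gives one for local problems.

**Graphs.** Fix an integer $d\ge2$ and a family $\mathcal G$ of finite graphs containing all boxes of the nearest-neighbor lattice $\mathbb Z^d$. We assume that for some constant $A$:

**(G)** Degrees are at most $A$. For every integer $\ell\ge1$, the $n$ vertices of any graph in $\mathcal G$ can be partitioned into blocks of size at most $A\ell^d$, with at most $An/\ell$ edges between different blocks. Each block can be ordered so that at most $A\ell^{d-1}$ edges of the graph leave any initial segment.

The boxes themselves satisfy (G): use cubes of side $\ell$, ordered lexicographically. For $d=2$, so do the planar graphs of degree at most a fixed $\Delta\ge4$. Indeed, if $\ell^2\le n$, such a graph divides into $O(n/\ell^2)$ regions with $O(\ell^2)$ vertices and $O(\ell)$ boundary vertices each (Frederickson, 1987). Take as blocks the interiors of the regions and the single boundary vertices, or the whole graph if $\ell^2>n$. Order each block by recursive use of the separator theorem (Lipton and Tarjan, 1979).

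**Problems.** For $B\ge2$, a problem of the class $\mathcal P_B$ consists of a graph in $\mathcal G$ with vertex set $S$, $n=|S|$, a state space $E=F^S$ with $2\le|F|\le B$, and functions
$$H=\sum_{s\in S}h_s,\qquad J=\sum_{s\in S}g_s,\qquad E_c\ne\emptyset .$$
Here $h_s$ and $g_s$ take values in $[0,B]$ and depend only on the coordinates in the ball $N_s$ of radius $B$ around $s$. No homogeneity is assumed. Yao's coloring example is of this form when the graph is in $\mathcal G$ and there are boundedly many labelled colors, with bounded weights.

**Dynamics.** A *schedule* is a pair of nondecreasing sequences $\beta_t,\lambda_t\ge1$ with $\lambda_t\to\infty$, where $\beta_t\equiv1$ for [S] and $\beta_t\to\infty$ for [M]. Set
$$\gamma_t=\beta_t\lambda_t,\qquad \pi_t\propto\exp(-\beta_tH-\gamma_tJ).$$
Step $k\ge0$ belongs to the *sweep* $t=t(k)=1+\lfloor k/n\rfloor$. At this step a site $s$ and a letter $c\in F$ are drawn uniformly. Let $x^{s,c}$ be the state $x=X_k$ with $c$ written at $s$. Then $X_{k+1}=x^{s,c}$ with probability $1\wedge\pi_t(x^{s,c})/\pi_t(x)$, and otherwise $X_{k+1}=x$. The law of $X_k$ is denoted by $\mu_k$.

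**Errors.** Let $\mathrm{Ent}$ be the Shannon entropy and $\mathcal F(\mu)=\mu(H)-\mathrm{Ent}(\mu)$. The error per site is
$$
\varepsilon(\mu)=\frac{\mu(J)}n+\frac1n\begin{cases}[\mathcal F(\mu)-\mathcal F(\pi_c)]^+&\text{for [S]},\\ \mu\big([H-H_0]^+\big)&\text{for [M]}.\end{cases}
$$
If $\mu(E_c)=1$, the error for [S] is the relative entropy per site of $\mu$ with respect to $\pi_c$. For a fixed problem, $\varepsilon(\mu_k)\to0$ means that $\mu_k\to\pi_c$ in case [S], and that $\mu_k$ concentrates on the constrained minimizers in case [M].

Let $\varepsilon_B(t)$ be the supremum of $\varepsilon(\mu_k)$ over all problems in $\mathcal P_B$, all initial laws and all steps $k$ of sweep $t$. The schedule is *uniformly convergent* if $\varepsilon_B(t)\to0$ for every $B$. We prove (Theorem 1) that this happens exactly when
$$
\lim_{u\to\infty}\ \sum_{t:\ u\le\lambda_t<(1+\delta)u}\exp\big(-K\beta_t\lambda_t^{\,d}\big)=\infty\qquad\text{for all }\delta,K>0. \tag{U}
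$$
For simulation in the plane, the critical growth of the penalty is therefore $\sqrt{\log t}$ and not $\log t$. Theorem 2 determines the best possible decay of $\varepsilon_B$.

## 2 Main steps

The exponent in (U) has a heuristic explanation. A droplet of side $\ell$ of a better phase gains an energy of order $\ell^d$, and pays a penalty of order $\lambda\ell^{d-1}$ on its surface. It is profitable only for $\ell\gtrsim\lambda$, so the barrier has order $\beta\lambda^d$. This is the critical droplet of Ising metastability (Neves and Schonmann, 1991; Schonmann, 1994). The proof has three steps.

1. A normalized free energy decreases along the chain, for every schedule. Hence any long enough set of sweeps contains a step at which the law is in local equilibrium (Section 3).
2. Local equilibrium on blocks of side much larger than $\lambda$ makes the error small. It stays small as long as $\lambda$ has grown only by a factor close to 1 (Section 4).
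3. A high barrier alone does not prove necessity, since the chain could reach the good phase early, while $\lambda$ is small. We build a problem that drives the chain into the wrong phase, whatever its past, just before $\lambda$ reaches a chosen level (Section 5).

Throughout, $C$ denotes constants depending only on $d,A,B$, and $D(\mu\|\pi)$ is the relative entropy. For $\Lambda\subset S$, let $\Pi_\Lambda$ be the kernel that resamples $x_\Lambda$ from $\pi$ given the other coordinates, and put
$$D_\Lambda(\mu\|\pi)=\sum_\omega\mu(x_{\Lambda^c}=\omega)\,D\big(\mu(\cdot|\omega)\,\|\,\pi(\cdot|\omega)\big).$$
We write $\Pi_s$ and $D_s$ when $\Lambda=\{s\}$. By the chain rule,
$$D_\Lambda(\mu\|\pi)=D(\mu\|\mu\Pi_\Lambda)=D(\mu\|\pi)-D(\mu\Pi_\Lambda\|\pi). \tag{1}$$

## 3 Local equilibrium

Deducing local equilibrium from the dissipation of free energy goes back to (Holley, 1971); see (Liu et al., 2024) for algorithmic uses at fixed parameters. The normalization below makes the argument work for arbitrary schedules.

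For $\theta\ge0$ let $\rho$ be the probability proportional to $e^{-\theta J}$. When $\gamma_t>\theta$, set
$$\Psi_t(\mu)=\mu(J)+\frac{\beta_t\,\mu(H)+D(\mu\|\rho)}{\gamma_t-\theta}\ \ge\ \mu(J). \tag{2}$$
Expanding the relative entropy gives
$$\Psi_t(\mu)-\Psi_t(\pi_t)=D(\mu\|\pi_t)/(\gamma_t-\theta). \tag{3}$$

**Lemma 1** *If $t=t(k)$ and $\gamma_t>\theta$, then*
$$\Psi_{t(k+1)}(\mu_{k+1})\le\Psi_t(\mu_k)-\frac1{n|F|(\gamma_t-\theta)}\sum_{s\in S}D_s(\mu_k\|\pi_t).$$

*Proof.* The coefficients $1/(\gamma_t-\theta)$ and $\beta_t/(\gamma_t-\theta)=1/(\lambda_t-\theta/\beta_t)$ are nonincreasing in $t$. So is $\Psi_t(\mu)$, and it is enough to bound $\Psi_t(\mu_{k+1})$.

Let $P_s$ be the transition kernel given that site $s$ is drawn. We have $\Pi_s(x,x^{s,c})\le1\wedge\pi_t(x^{s,c})/\pi_t(x)$, so $P_s\ge\Pi_s/|F|$. Thus $P_s$ is a mixture of $\Pi_s$, with weight $1/|F|$, and of another kernel preserving $\pi_t$. Convexity, contraction of relative entropy and (1) give
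$$D(\mu P_s\|\pi_t)\le D(\mu\|\pi_t)-D_s(\mu\|\pi_t)/|F|.$$
Average over $s$ and use (3). ■

For $w\ge1$, say that $\Lambda\subset S$ has *width* at most $w$ if it can be ordered so that, for each initial segment $\Lambda'$, at most $w$ of the balls $N_s$ meet both $\Lambda'$ and $\Lambda\setminus\Lambda'$. The next lemma combines two standard tools: the canonical path bound (Schonmann, 1994; Berger et al., 2005) and the comparison of entropy with variance (Diaconis and Saloff-Coste, 1996).

**Lemma 2** *If $\Lambda$ has $m$ sites and width at most $w$, then for every law $\mu$,*
$$D_\Lambda(\mu\|\pi_t)\le m^2e^{Cw\gamma_t}\sum_{s\in\Lambda}D_s(\mu\|\pi_t).$$

*Proof.* Both sides are averages over the configuration $\omega$ outside $\Lambda$, so we fix $\omega$. Put $\gamma=\gamma_t$ and $\nu=\pi_t(\cdot|\omega)$, and write $\mu(\cdot|\omega)=f^2\nu$ with $f\ge0$.

Each term $\beta_th_s+\gamma g_s$ lies in $[0,2B\gamma]$, and each site lies in at most $C$ balls. The single-site conditional probabilities of $\nu$ are therefore at least $e^{-C\gamma}$, and $f^2\le e^{C\gamma m}$. We have the elementary inequalities
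$$f^2\log f^2-f^2+1\le(f-1)^2(2+\log^+f^2),\qquad \nu\big((f-1)^2\big)\le2\,\mathrm{Var}_\nu f.$$
They give
$$D(f^2\nu\|\nu)\le C\gamma m\,\mathrm{Var}_\nu f. \tag{4}$$

Number the sites $1,\dots,m$ in the given order. For $x,y\in F^\Lambda$, obtain $(\xi^i,\eta^i)$ from $(x,y)$ by exchanging the first $i-1$ coordinates. This map is a bijection. Only terms that involve both parts of $\Lambda$ can change the sum of the two energies, so
$$\nu(x)\nu(y)\le e^{4Bw\gamma}\nu(\xi^i)\nu(\eta^i).$$
The path $x=\xi^1,\dots,\xi^{m+1}=y$ writes the letter $\eta^i_i$ at site $i$ in its $i$-th move. By the Cauchy–Schwarz inequality,
$$\mathrm{Var}_\nu f\le\frac m2e^{4Bw\gamma}\sum_{i,x,c}\nu(x)\big(f(x)-f(x^{i,c})\big)^2\le me^{Cw\gamma}\sum_i\nu(\mathrm{Var}_if), \tag{5}$$
where $\mathrm{Var}_i$ is the conditional variance at site $i$.

Finally, if $\varphi\ge0$ and $\mathbb E\varphi^2=1$, Jensen's inequality gives $\mathbb E\,\varphi^2\log\varphi^2\ge-2\log\mathbb E\varphi\ge\mathrm{Var}\,\varphi$. Applied conditionally, this yields $\nu(\mathrm{Var}_if)\le D_i(f^2\nu\|\nu)$. Combine this with (4) and (5). ■

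**Proposition 1** *There is $C_1=C_1(d,A,B)$ with the following property. Consider a family of disjoint sets $\Lambda$, each of size at most $m$ and width at most $w$, and a finite nonempty set $W$ of sweeps. For every initial law there is a step $k$ with $t(k)\in W$ and*
$$\sum_\Lambda D_\Lambda(\mu_k\|\pi_{t(k)})\le nm^2\Big(\sum_{t\in W}e^{-C_1w\gamma_t}\Big)^{-1}.$$

*Proof.* Let $\Delta$ be the minimum of the left side over these steps. Take $\theta=0$, so that $\Psi_1(\mu_0)\le3Bn$. Sum Lemma 1 over all steps and apply Lemma 2. Since a sweep has $n$ steps,
$$\Delta\sum_{t\in W}\frac{e^{-Cw\gamma_t}}{B\gamma_tm^2}\le3Bn.$$
The factor $3B^2\gamma_t$ can be absorbed in the exponential. ■

## 4 Upper bound on the error

**Lemma 3** *For the blocks $\Lambda$ given by (G) at scale $\ell$, and every law $\mu$,*
$$D(\mu\|\pi_t)\le\sum_\Lambda D_\Lambda(\mu\|\pi_t)+C\gamma_tn/\ell.$$

*Proof.* Delete the terms $h_s,g_s$ whose ball $N_s$ is not contained in one block. Such a ball contains an edge between blocks, so at most $Cn/\ell$ terms are deleted. The resulting Gibbs measure $\pi'$ is a product over the blocks. Conditioning reduces entropy, so $\mathrm{Ent}(\mu)\ge\sum_\Lambda\mathrm{Ent}_\mu(x_\Lambda|x_{\Lambda^c})$. Hence
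$$D(\mu\|\pi')\le\sum_\Lambda D_\Lambda(\mu\|\pi').$$
Now replace $\pi'$ by $\pi_t$. The left side changes by at most $2B\gamma_t$ per deleted term. Each $D_\Lambda$ changes by at most $2B\gamma_t$ per deleted ball meeting $\Lambda$, and a ball meets at most $C$ blocks. ■

**Proposition 2** *Let $T$ be a sweep, $W$ a nonempty set of earlier sweeps, $t_*=\min W$, and $\ell\ge1$ an integer. Then $\varepsilon_B(T)\le C\eta$, where*
$$\eta=\Big(\frac{\lambda_T}{\lambda_{t_*}}-1\Big)+\frac{\lambda_T}\ell+\frac{\ell^{2d}}{\sum_{t\in W}e^{-C_2\gamma_t\ell^{d-1}}}+\frac1{\lambda_T}+\frac1{\beta_{t_*}}. \tag{6}$$
*Here $C_2=C_2(d,A,B)$, and the last term is omitted for [S].*

*Proof.* The error is always at most $C$, so we may assume $\eta\le1$. Take $\theta=0$ and set
$$\Phi_t(\mu)=\lambda_t\Psi_t(\mu)=\mu(H+\lambda_tJ)+\frac{n\log|F|-\mathrm{Ent}(\mu)}{\beta_t}.$$
A point mass in $E_c$ shows that $\min\Phi_t\le2Bn$.

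A ball meeting an initial segment of a block and its complement contains an edge leaving that segment. So the blocks of (G) have width at most $C\ell^{d-1}$. By Proposition 1, Lemma 3 and (3), some step $k$ with $t=t(k)\in W$ satisfies $\Phi_t(\mu_k)\le\min\Phi_t+C\eta n$. Let $\mu$ be the law at any step of sweep $T$. By Lemma 1,
$$\Phi_T(\mu)\le\frac{\lambda_T}{\lambda_t}\Phi_t(\mu_k)\le\min\Phi_t+C\eta n. \tag{7}$$
In particular $\mu(J)\le\Phi_T(\mu)/\lambda_T\le Cn/\lambda_T$.

**Problem [S].** Bounding $\min\Phi_t$ by $\Phi_t(\pi_c)$ in (7) gives $\mathcal F(\mu)\le\mathcal F(\pi_c)+C\eta n$.

**Problem [M].** Put $V=H+\lambda_TJ$. Then $\Phi_T(\mu)\ge\mu(V)$ and $\min\Phi_t\le\min V+n\log B/\beta_t$, so $\mu(V-\min V)\le C\eta n$. Since $V\ge H$ and $\min V\le H_0$, we have $[H-H_0]^+\le V-\min V$. ■

## 5 Lower bound on the error

Fix $\delta\in(0,1]$ and an integer $K\ge1$, and set
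$$M=140(K+1),\qquad b=\lceil(M+4)/\delta\rceil,\qquad a=b+M+3.$$
In this section $u$ is a real number, large enough in terms of $d,A,\delta,K$, and $L$ is an integer with $u\le L\le u^2$.

Each point $v$ of $Q=\{1,\dots,L\}^d$ carries $d$ bits $\sigma_v,\tau_{2,v},\dots,\tau_{d,v}\in\{0,1\}$. With $e_i$ the unit vectors and all sums restricted to $Q$, define
$$
\begin{aligned}
H&=\frac uL\sum_v\Big[\sigma_v+2\tau_{2,v}(1-\sigma_v)+a\sum_{i=2}^d(1-\tau_{i,v})\Big],\\
J&=M\sum_{i=1}^d\sum_v|\sigma_v-\sigma_{v+e_i}|+\sum_{i=2}^d\Big[4a\sum_v|\tau_{i,v}-\tau_{i,v+e_i}|+\sum_{v:\,v_i=1}\tau_{i,v}\big(b+M(1-\sigma_v)\big)\Big].
\end{aligned}\tag{8}
$$
Place the bits of $v$ at the sites $(d(v_1-1)+i,v_2,\dots,v_d)$, $1\le i\le d$. This gives a binary problem on a box with $n=dL^d$ sites. It belongs to $\mathcal P_B$ for some $B$ depending only on $d,\delta,K$.

A configuration is feasible exactly when $\tau\equiv0$ and $\sigma$ is constant. Moreover,
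$$H=H_0+\frac uL\sum_v\sigma_v\qquad\text{on }\{\tau\equiv0\}. \tag{9}$$
So $\sigma\equiv0$ is the right phase. The role of $\tau$ is to force $\sigma\equiv1$ while $\lambda\le u$, and to vanish once $\lambda\ge(1+\delta)u$.

Partition the $\sigma$-bits into *lines* in direction $e_1$, and the $\tau_i$-bits into lines in direction $e_i$. There are $dL^{d-1}$ lines. Each has $L$ sites and width at most some $w_0=w_0(d,B)$. A *wall* is a pair of unequal consecutive bits in a line. Fix an integer $\kappa\ge C_1w_0+1$, and call a finite set $W$ of sweeps *long* if
$$\sum_{t\in W}e^{-\kappa\gamma_t}\ge1.$$
Let $\mathbf 1$ be the configuration with all bits equal to 1.

**Lemma 4** *Consider problem (8) with any initial law, and let $W$ be long.*

*(a) If $u/2\le\lambda_t\le u$ on $W$, then $\mu_k(x\ne\mathbf 1)\le e^{-u/5}$ for some $k$ with $t(k)\in W$.*

*(b) If $\lambda_t\ge(1+\delta)u$ on $W$, then $\mu_k(\tau\not\equiv0)\le e^{-u/5}$ for some $k$ with $t(k)\in W$.*

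*Proof.* In both cases $\sum_We^{-C_1w_0\gamma_t}\ge e^{u/2}$. Apply Proposition 1 to the lines. By (1) and Pinsker's inequality, at some step $k$ with $t=t(k)\in W$,
$$\|\mu_k-\mu_k\Pi_\Lambda\|_{TV}\le L\sqrt n\,e^{-u/4}\qquad\text{for every line }\Lambda. \tag{10}$$

Put $\lambda=\lambda_t$ and $V=H+\lambda J$. Given the bits outside a line, say that the line *prefers* $c\in\{0,1\}$ if, compared with the constant $c$,

- the opposite constant raises $V$ by at least $u$, and
- any configuration with $r\ge1$ walls raises $V$ by at least $ru/2$.

In that case the conditional $\pi_t$-probability that the line is not identically $c$ is at most
$$e^{-u}+2\big[(1+e^{-u/2})^L-1\big]\le5Le^{-u/2}. \tag{11}$$

Consider a $\tau$-line, with arbitrary bits outside it. The terms of $V$ other than its wall terms vary by at most $(a+2)u+(b+M)\lambda\le(3a+1)\lambda$, whereas each wall costs $4a\lambda$. So the second requirement holds for both values of $c$. Changing the line from the constant 0 to the constant 1 changes $V$ by an amount between
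$$b\lambda-au\qquad\text{and}\qquad(b+M)\lambda-(a-2)u.$$
This amount is at most $-u$ in case (a), and at least $u$ in case (b). Thus every $\tau$-line prefers 1 in case (a) and 0 in case (b). Since $L\le u^2$, statement (b) follows from (10), (11) and a union bound.

For (a), list the $\tau$-lines first and then the $\sigma$-lines in lexicographic order. Consider a $\sigma$-line such that all earlier lines are identically 1, and compare any configuration of it with the constant 1. A zero at $v$ raises $H$ by $u/L$. For each $i\ge2$, it raises $J$ by $M$, through the bond to $v-e_i$ if $v_i>1$ and through the boundary term if $v_i=1$. It lowers $J$ by at most $M$ through the bond to $v+e_i$. Each wall adds $M$ to $J$. Hence the line prefers 1.

It follows that, for each line, the $\mu_k$-probability that it is the first one not identically 1 is at most the sum of the bounds (10) and (11). Summing over the lines proves (a). ■

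We next need an escape estimate that allows arbitrary jumps of the schedule and has explicit dependence on the state space.

**Lemma 5** *Let $H',J'\ge0$ be functions on a finite set, with $J'(y_0)=0$. Let $(Y_k)_{k\ge k_0}$ be a Markov chain started at $y_0$, whose kernel at step $k$ preserves the measure $\exp(-\beta_{t(k)}H'-\gamma_{t(k)}J')$. Suppose that $\theta\ge0$ and $\gamma_{t(k_0)}\ge2\max(\theta,1)$, and put $z=\log\sum_ye^{-\theta J'(y)}$. For $\Gamma>0$, the probability $p$ that $J'(Y_k)\ge\Gamma$ for some $k\le k_1$ satisfies*
$$\frac\Gamma2\,p\le\frac{2H'(y_0)}{\lambda_{t(k_0)}}+z+\sum_{k=k_0}^{k_1-1}e^{-\gamma_{t(k)}\Gamma/4}.$$

*Proof.* Let $\rho=e^{-\theta J'-z}$, and extend (2) to nonnegative measures $\nu$ by
$$\Psi'_t(\nu)=\nu(J')+\frac1{\gamma_t-\theta}\Big\{\beta_t\nu(H')+\sum_y\Big[\nu(y)\log\frac{\nu(y)}{\rho(y)}-\nu(y)+\rho(y)\Big]\Big\}.$$
Every square bracket is nonnegative, so $\Psi'_t(\nu)$ is nonnegative and nonincreasing in $t$. Up to a function of the total mass of $\nu$, the quantity $(\gamma_t-\theta)\Psi'_t(\nu)$ equals $\sum\nu\log(\nu e^{\beta_tH'+\gamma_tJ'})$. By the log-sum inequality, a transition in sweep $t$ does not increase it.

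After each transition, remove all the mass from $\{J'\ge\Gamma\}$. Removing the mass $r=\nu(y)$ at such a point $y$ lowers $\Psi'_t$ by at least
$$r\Gamma+\frac{r\log(r/\rho(y))-r}{\gamma_t-\theta}\ \ge\ \frac{r\Gamma}2-\rho(y)e^{-\gamma_t\Gamma/4}.$$
Here we used $r\log(r/c)-r\ge-c$ with $c=\rho(y)e^{-(\gamma_t-\theta)\Gamma/2}$, and $\gamma_t-\theta\ge\gamma_t/2\ge1$.

Sum over $y$ and over the steps. The total mass removed is $p$. The initial value of $\Psi'$ is $(\beta_tH'(y_0)+z)/(\gamma_t-\theta)$ with $t=t(k_0)$, which is at most $2H'(y_0)/\lambda_t+z$. ■

**Proposition 3** *Let $I$ be a finite interval of sweeps on which $\lambda_t\ge u/2$. Suppose that $\{t\in I:\lambda_t\le u\}$ and $\{t\in I:\lambda_t\ge(1+\delta)u\}$ are both long, and that*
$$\sum_{t\in I}e^{-K\gamma_tL^{d-1}}\le1. \tag{12}$$
*Then, for problem (8) and any initial law, there is a step $k$ with $t(k)\in I$ and $\lambda_{t(k)}\ge(1+\delta)u$ such that $\varepsilon(\mu_k)\ge u/(4dL)$. This holds for both [S] and [M].*

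*Proof.* Let $k_0<k_1$ be the steps given by parts (a) and (b) of Lemma 4 for the two long sets. Put $\theta=\log L$.

*Comparison with an Ising chain.* On $\{0,1\}^Q$ let
$$H'(y)=\frac uL\sum_vy_v,\qquad J'(y)=M\sum_{i,v}|y_v-y_{v+e_i}|.$$
Start $Y$ at step $k_0$ from the constant 1. Whenever $X$ updates a $\sigma$-site, update the same site of $Y$ by the Metropolis rule for $\beta_tH'+\gamma_tJ'$. Use the same proposed letter, and the same uniform variable for acceptance. At other steps $Y$ does not move.

The terms of (8) coupling $\sigma$ and $\tau$ are nonincreasing in $\sigma$, and $J'$ is ferromagnetic. So if $Y\le\sigma$, the energy cost of a move $0\to1$ is no larger for $\sigma$ than for $Y$, and the cost of a move $1\to0$ is no smaller. The order $Y\le\sigma$ is therefore preserved. On $\{X_{k_0}=\mathbf 1\}$ it holds at all later steps.

*The barrier.* Join each ordered pair of points of $Q$ by the path that corrects the coordinates in order. An edge is used by at most $L^{d+1}$ pairs. If $y$ has $\lfloor L^d/2\rfloor$ ones, at least $L^{2d}/5$ pairs have unequal values. Hence
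$$J'(y)\ge\Gamma:=ML^{d-1}/5=28(K+1)L^{d-1}.$$
We apply Lemma 5. Its first term is at most $4L^{d-1}$. Since $J'$ is at least the number of walls,
$$z\le L^{d-1}\log\big(2(1+1/L)^L\big)\le2L^{d-1}.$$
By (12), the last term is at most $ne^{-u/2}\le1$. So $p\le14L^{d-1}/\Gamma\le1/4$.

The number of ones in $Y$ changes by at most one per step. Therefore, with probability at least $3/4-2e^{-u/5}\ge2/3$, the state $X_{k_1}$ has $\tau\equiv0$ and $\sum_v\sigma_v>L^d/2$. By (9), Lemma 4(b) and $H\ge0$,
$$\mu_{k_1}(H)-H_0\ge\tfrac13uL^{d-1}-H_0e^{-u/5}=\big(\tfrac13-o(1)\big)uL^{d-1} \tag{13}$$
as $u\to\infty$. Dividing by $n=dL^d$ settles [M].

*The entropy.* For [S] we have $\mathcal F(\pi_c)\le H_0$. By (13), it remains to show that $\mathrm{Ent}(\mu_{k_1})=o(uL^{d-1})$. Counting walls in all the lines gives $\log\sum_xe^{-\theta J(x)}\le2dL^{d-1}$. So, for every law $\mu$,
$$\mathrm{Ent}(\mu)+D(\mu\|\rho)\le\theta\mu(J)+2dL^{d-1}, \tag{14}$$
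and both terms on the left are nonnegative. By Lemma 1, (2) and (14),
$$\mu_{k_1}(J)\le\Psi_{t(k_0)}(\mu_{k_0})\le2\mu_{k_0}(J)+\frac4u\max H+2dL^{d-1}\le CL^{d-1}.$$
The last inequality uses $J(\mathbf 1)=(d-1)bL^{d-1}$ and Lemma 4(a). Applying (14) again, $\mathrm{Ent}(\mu_{k_1})\le CL^{d-1}\log L=o(uL^{d-1})$. ■

## 6 Main results

Recall that $d\ge2$, that $\mathcal G$ contains the boxes of $\mathbb Z^d$ and satisfies (G), and that schedules are nondecreasing.

**Theorem 1** *For each of the problems [S] and [M], a schedule is uniformly convergent if and only if it satisfies (U). If (U) fails, uniform convergence already fails for binary variables on boxes, with integer-valued pair interactions.*

*Proof.* **Sufficiency.** Fix $B$ and $\delta\in(0,1)$. For large $T$, apply Proposition 2 with
$$W=\{t:\lambda_T/(1+\delta)\le\lambda_t<\lambda_T\},\qquad\ell=\lceil\lambda_T/\delta\rceil.$$
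The first two terms of (6) are at most $\delta$ each. On $W$ we have $\ell\le4\lambda_t/\delta$ and, for large $T$, also $\ell^{2d}\le\exp(\beta_t\lambda_t^d)$. So the third term is at most $\big(\sum_We^{-K\beta_t\lambda_t^d}\big)^{-1}$ with $K=1+C_2(4/\delta)^{d-1}$. It tends to 0 by (U), and the remaining terms tend to 0 as well. Hence $\limsup\varepsilon_B(T)\le C\delta$, and $\delta$ is arbitrary.

**Necessity.** Suppose that, for some $\delta_0$ and $K_0$, the sums in (U) stay bounded along a sequence of levels tending to infinity. Choose $\delta\le1/4$ with $(1+2\delta)^2<1+\delta_0$, and an integer $K\ge2^{d-1}(K_0+1)$. Section 5 then provides $B$ and $\kappa$. For $j\ge0$ put
$$u_j=\lceil(1+2\delta)^j\rceil,\qquad W_j=\{t:u_j\le\lambda_t<u_{j+1}\}.$$
For large $j$ we have $(1+\delta)u_j\le u_{j+1}\le2u_j$. Call $W_j$ *fast* if
$$\sum_{t\in W_j}e^{-K\gamma_tu_j^{d-1}}\le\tfrac12.$$

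For large $u$, the interval $[u,(1+\delta_0)u)$ contains some $[u_j,u_{j+1})$. On $W_j$ we have $K\gamma_tu_j^{d-1}\ge K_0\beta_t\lambda_t^d+u_j$. So infinitely many $W_j$ are fast. Also,
$$\sum_{t\in W_j}e^{-(\kappa+1)\gamma_t}\le e^{-u_j}\qquad\text{if $W_j$ is not long}. \tag{15}$$

*Case 1: only finitely many $W_j$ are long.* By (15), $\sum_te^{-(\kappa+1)\gamma_t}<\infty$. Take two adjacent binary sites, with $H=0$ and $J=(\kappa+2)|x_1-x_2|+x_1x_2$. The chain leaves the infeasible state $(1,1)$ with probability $\frac12e^{-(\kappa+1)\gamma_t}$ per step. Started there, it stays forever with positive probability, so its error does not tend to 0.

*Case 2: infinitely many $W_j$ are long.* Since $d\ge2$, (15) shows that every $W_j$ with $j$ large is long or fast. Take a long window of large index, and let $W_j$ be the first fast window after it. Then $W_{j-1}$ is long. This gives arbitrarily large $j$ with $W_{j-1}$ long and $W_j$ fast.

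For such a $j$, put $u=L=u_j$. Let $W$ be the shortest long final segment of $W_{j-1}$. Let $W'$ be the shortest long initial segment of $\{t:\lambda_t\ge u_{j+1}\}$; it exists because there are later long windows. By minimality, the sum of $e^{-\kappa\gamma_t}$ over each of $W$ and $W'$ is at most 2. So the interval $I=W\cup W_j\cup W'$ satisfies
$$\sum_{t\in I}e^{-K\gamma_tL^{d-1}}\le\tfrac12+4e^{-u/2}\le1.$$
Proposition 3 gives $\varepsilon_B(t)\ge1/(4d)$ for some $t\in I$, and $\min I\to\infty$ with $j$. Since $u=L$, the coefficients in (8) are fixed integers; only the size of the box varies. ■

**Theorem 2** *Let $\alpha=1/(2d-1)$ for [S] and $\alpha=1/(2d)$ for [M].*

*(a) Take $\lambda_t=(\log(t+2))^\alpha$, with $\beta_t=1$ for [S] and $\beta_t=\lambda_t$ for [M]. Then $\varepsilon_B(t)=O((\log t)^{-\alpha})$ for every $B$.*

*(b) For every schedule there is a $B$ such that $\limsup_{t\to\infty}(\log t)^\alpha\varepsilon_B(t)>0$.*

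*Proof.* (a) Here $\gamma_T\lambda_T^{2(d-1)}=\log(T+2)$. Apply Proposition 2 with $W=\{t:T/2\le t<T\}$ and $\ell=\lfloor c\lambda_T^2\rfloor$, where $C_2c^{d-1}=1/2$. The first term of (6) is $O(1/\log T)$, the third is $O(\ell^{2d}T^{-1/2})$, and the others are $O(1/\lambda_T)$.

(b) Suppose that $\varepsilon_B(t)=o((\log t)^{-\alpha})$ for every $B$. By Theorem 1, (U) holds. Use Section 5 with $\delta=K=1$. By (U), the set $\{t:u/2\le\lambda_t\le u\}$ is long for all large $u$.

Given a large $t$, take $u=4\lambda_t$ and $L=\lceil u\rceil$. By Lemma 4(a), the error at some later sweep is at least $J(\mathbf 1)/(2n)\ge1/(2dL)$. Hence
$$\lambda_t/(\log t)^\alpha\to\infty. \tag{16}$$
For [M], consider also a single binary site with $J=0$ and $H(x)=x/\beta_t$. After sweep $t$ it is in state 1 with probability at least $1/(2e)$. So $\varepsilon_B(t+1)\ge1/(2e\beta_t)$, and $\beta_t/(\log t)^\alpha\to\infty$. By the choice of $\alpha$, in both problems
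$$\gamma_t\big(\lambda_t(\log t)^\alpha\big)^{d-1}\big/\log t\to\infty. \tag{17}$$

Now let $u$ be large, let $t_1$ be the first sweep with $\lambda_{t_1}\ge2u$, and put $L=\lceil u(\log t_1)^\alpha\rceil$. By (16) at $t_1-1$, we have $u\le L\le u^2$. Let $W'$ be the shortest long interval starting at $t_1$, and let
$$I=\{t<t_1:\lambda_t\ge u/2\}\cup W'.$$
For $t\in I$ with $t<t_1$ we have $L\ge\frac12\lambda_t(\log t)^\alpha$, so (17) gives $e^{-\gamma_tL^{d-1}}\le t^{-2}$. The sweeps of $W'$ contribute at most $2e^{-u}$ to the sum in (12). Thus (12) holds for large $u$.

Proposition 3 now gives a sweep $t\ge t_1$ with
$$\varepsilon_B(t)\ge\frac u{4dL}\ge\frac{(\log t)^{-\alpha}}{8d}.$$
Since $t_1\to\infty$ with $u$, this is a contradiction. ■

**Corollary 1** *A schedule with $\lambda_{2t}/\lambda_t\to1$ and $\beta_t\lambda_t^d=o(\log t)$ is uniformly convergent. A schedule with $\liminf\beta_t\lambda_t^d/\log t>0$ is not.*

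*Proof.* In the first case, let $t$ be the first sweep with $\lambda_t\ge u$. For large $u$ the sum in (U) includes the sweeps $t,\dots,2t-2$, so it is at least $t^{1-o(1)}$. In the second case, $\sum_te^{-K\beta_t\lambda_t^d}$ converges for large $K$. ■

For homogeneous models, a small error per site identifies the local statistics of the sample. Let $h,g\ge0$ be functions on $F^{\mathbb Z^d}$ depending on a finite window of coordinates. Suppose that the set $\mathcal X$ where all translates of $g$ vanish is not empty. An *equilibrium state* is a shift-invariant probability $\nu$ on $\mathcal X$ minimizing $\nu(h)-s(\nu)$, where $s$ is the entropy per site.

On the cube of side $N$, let $H$ and $J$ be the sums of the translates of $h$ and $g$ whose windows fit in the cube. Let $\bar\mu_{N,k}$ be the law of $X_k$, extended by a fixed letter and recentered at a uniformly chosen site.

**Corollary 2** *For problem [S] under (U), with arbitrary initial laws, every weak limit of $\bar\mu_{N,k}$ as $N\to\infty$ and $t(k)\to\infty$ is an equilibrium state. The two limits may be taken at any relative speed.*

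*Proof.* A limit $\nu$ is shift-invariant, and $\mu_k(H)/n\to\nu(h)$ along the sequence considered. By Theorem 1, $\nu(g)=\lim\mu_k(J)/n=0$, so $\nu(\mathcal X)=1$.

Tile the lattice by translates of a fixed cube $\Lambda$, and average over the positions of the tiling. Subadditivity and concavity of entropy give $\mathrm{Ent}(\mu_k)/n\le\mathrm{Ent}(\bar\mu_{N,k}|_\Lambda)/|\Lambda|+o(1)$. Hence $\limsup\mathrm{Ent}(\mu_k)/n\le s(\nu)$.

If $\nu'$ is any invariant probability on $\mathcal X$, its marginal on the cube of side $N$ is carried by $E_c$. So $\mathcal F(\pi_c)/n\le\nu'(h)-s(\nu')+o(1)$. Theorem 1 gives $\mathcal F(\mu_k)\le\mathcal F(\pi_c)+o(n)$, and therefore $\nu(h)-s(\nu)\le\nu'(h)-s(\nu')$. ■

In particular, with $h=0$, one schedule approaches the set of measures of maximal entropy of every nonempty subshift of finite type on $\mathbb Z^d$. No mixing or connectivity assumption is needed.

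Condition (U) is necessary for the worst case over all sizes. We do not know whether it is also necessary for the conclusion of Corollary 2, which concerns translation-invariant models without boundary terms.
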